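# Optimal federated learning under Dirichlet heterogeneity has a phase transition at unit concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated benchmarks create heterogeneous clients by distributing each class, or each bin of solutions to a partial differential equation (PDE), according to a Dirichlet law with concentration $\alpha$. Existing analyses measure the resulting imbalance or study particular algorithms, which leaves open how much this allocation must cost. We determine the minimax number of communication rounds for smooth convex losses, up to polylogarithmic factors. The result holds for every fixed $\alpha$ and for unequal bins, in high dimension and with at least polylogarithmically many clients. For $\alpha\ge1$, Dirichlet clients can be trained as quickly as stratified IID clients. For $\alpha<1$, every randomized first-order protocol is slower by an explicit factor, polynomial in the number and size of the bins. The transition occurs because the rate depends on the harmonic mean of client–bin counts. A cross-fitted bin correction attains the rate without moving examples between clients, and a tensor construction gives the matching lower bound.

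**Keywords:** federated learning, Dirichlet allocation, solution-space heterogeneity, communication complexity, phase transition

## 1 Introduction

Federated learning trains one model on data that stay with their owners [1]. Methods are commonly tested by dividing each class among clients in Dirichlet proportions [2, 3], and training is observed to slow as the concentration $\alpha$ decreases [4]. Luo et al. [5] carried this benchmark to PDE learning by replacing classes with clusters of solution fields. They computed the variance of the allocation, related it to gradient disagreement and proposed SB-CFO, a correction built from bin gradients. Their optimization bounds are conditional on optimizer states and give no law in $\alpha$. Their experiments also show that gradient disagreement can grow without a detectable penalty, as Wang et al. [6] found in other settings. This raises the question of which part of the Dirichlet penalty no algorithm can remove.

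Optimal round complexities are known under a bound on Hessian dissimilarity [7, 8]. Recent work gives sharp rates for SCAFFOLD [9] and separate bounds for frequent and rare data [10]. These results take the dissimilarity as given, and under Dirichlet allocation it need not vanish as clients acquire more examples. The closest result is that of Lee et al. [11]. For uniformly random allocation, they obtained a saving in rounds equal to the square root of the local sample size, with a matching lower bound for a restricted class of algorithms. Their method stores additional resampled data. Shamir [12] removed the extra data for regularized least squares, and explained why his argument for general losses stops where sampling with and without replacement become distinguishable. Neither result covers bin skew.

We determine the optimal round count for the Dirichlet–multinomial protocol itself, in which a fixed finite dataset is split once into disjoint clients. We assume no similarity between examples, even within a bin. The result therefore applies to class labels and solution bins alike.

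## 2 Results

### 2.1 The optimal round count changes regime at $\alpha=1$

Consider $N$ examples, $K$ clients and bins of sizes $N_1\ge\dots\ge N_B\ge K$. Write $\pi_b=N_b/N$, and let $\bar m_b=N_b/K$ be the mean number of examples that a client receives from bin $b$. Each example has a convex, $L$-smooth loss on $\mathbb R^d$. The pooled loss has a minimizer of norm at most $D$. For a target excess loss $\varepsilon$, put $\kappa=LD^2/\varepsilon\ge3$ and $\ell=\log(Nd\kappa)$. Define

$$
\Xi=\max_{1\le b\le B}\min\{\bar m_b,\ b^{1/\alpha}\},\qquad
\Lambda=\frac KN\,\Xi^{(1-\alpha)_+}. \tag{1}
$$

Let $T^*$ be the smallest number of rounds in which a protocol with polynomially many gradient queries reaches the target on every such dataset (Methods). If $K\ge C\ell^3$ and $d\ge(\kappa\ell)^{C\log\kappa}$, Supplementary Theorem 3 gives

$$
\ell^{-C}\bigl(1+\sqrt{\Lambda\kappa}\bigr)\ \le\ 1+T^*\ \le\ \ell^{C}\bigl(1+\sqrt{\Lambda\kappa}\bigr), \tag{2}
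$$

where $C$ depends only on $\alpha$. The upper bound holds in every dimension. The lower bound holds in polynomial dimension at the cost of an arbitrarily small power of $\kappa$.

The stratified IID reference satisfies equation (2) with $\Lambda=K/N$. Up to logarithms, the unavoidable slowdown is therefore $\Xi^{(1-\alpha)_+/2}$ (Table 1).

**Table 1. Optimal rates for $B$ equal bins with mean client–bin count $\bar m$.** Polylogarithmic factors are omitted, and the slowdown refers to $\kappa\ge N/K$.

| Allocation | Effective client size $1/\Lambda$ | Slowdown in rounds |
|---|---|---|
| Stratified IID | $B\bar m$ | $1$ |
| $\alpha\ge1$ | $B\bar m$ | $1$ |
| $\alpha<1$, $B\ge\bar m^\alpha$ | $B\bar m^\alpha$ | $\bar m^{(1-\alpha)/2}$ |
| $\alpha<1$, $B\le\bar m^\alpha$ | $B^{2-1/\alpha}\bar m$ | $B^{(1-\alpha)/(2\alpha)}$ |

In solution-space partitioning, the number of bins is a design choice. For $\alpha<1$ and fixed $N/K$, the benchmark is hardest near $B=(N/K)^{\alpha/(1+\alpha)}$. At $\alpha=1/2$, this choice gives a slowdown of $(N/K)^{1/6}$.

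### 2.2 Harmonic means of bin counts determine the rate

Let $m_{kb}$ be the number of examples that client $k$ holds from bin $b$. The quantity behind equation (1) is

$$
\pi_b\,\mathbb E\frac1{1+m_{kb}}, \tag{3}
$$

after discarding counts too unlikely to occur in any bin. The probability that $m_{kb}<t$ scales as $(t/\bar m_b)^\alpha$. Typical counts thus dominate equation (3) when $\alpha>1$, and nearly empty client–bin pairs dominate it when $\alpha<1$. Supplementary Theorem 1 and Proposition 1 express upper and lower bounds through this inverse moment for other allocation rules as well.

Allocation variance does not detect the transition. For equal bins, the heterogeneity computed in ref. [5] is $\frac{K-1}{K\alpha+1}\left(\frac1B+\frac{K\alpha}N\right)$. It less than doubles between $\alpha=1$ and $\alpha=1/2$, whereas $\Lambda$ grows by the unbounded factor $\min\{\sqrt{\bar m},B\}$.

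### 2.3 Cross-fitted bin correction attains the rate

Our protocol combines reweighting by bin [13] with gradient-corrected local problems [14, 15]. Sparse bins receive very large weights, so a local problem need not resemble the pooled one uniformly. We use only second moments, and turn distance estimates into loss estimates with the geometric proximal schedule of Davis et al. [16].

The main difficulty is dependence. A correction evaluated at the current model is biased on the examples that helped to produce that model, and no other client holds those examples. We remove the bias with a recursive form of cross-fitting [17]. The protocol maintains several models and evaluates each example at one whose local problems did not use it. This computes proximal points accurately in polylogarithmically many rounds. Random rounding, in the manner of Saks and Zhou [18], then lets the accelerated proximal point method [19] reuse one allocation throughout training.

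### 2.4 Missing examples block every protocol

Suppose that there are $s$ disjoint sets of $g$ examples and that each client misses at least one set entirely. Supplementary Theorem 2 shows that about $\sqrt{\kappa g/(Ns)}$ rounds are then necessary.

Earlier constructions assign each link of a chain to one machine or one group of examples [7, 11]. Here a client could cross about $s$ such links in a round, and the resulting bound would show no penalty for $\alpha\ge1/2$. We instead make every link require all $s$ sets, using a span program for conjunction [20]. Tensor powers make a client's partial information negligible, and random rotations with flat regions [21, 22] hide the later links.

All losses in this construction share a minimizer. With at least $C\bar m^\alpha\log K$ equal bins, they are also identical within each bin. The penalty therefore persists when the data can be fitted exactly and bin-gradient prototypes have no within-bin error.

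## 3 Discussion

Equation (2) separates two uses of a Dirichlet benchmark. For $\alpha\ge1$, a worst-case round count polynomially larger than the IID optimum is a defect of the algorithm. For $\alpha<1$, a slowdown is built into the allocation, and its size depends on the bin counts as well as on $\alpha$.

The result is a worst-case scaling law for the training objective. It assumes convex losses, and its hard instances are not quadratic. It does not show that a particular PDE is hard, and it does not predict the test errors of neural operators with ten clients. The powers of the logarithms grow as $1/\alpha$.

The protocol economizes on rounds and may upload $(Nd\kappa)^{O(1/\log\ell)}$ vectors per client in each. We have not determined whether one vector per round suffices, or what the rate is for a bounded number of clients.

## 4 Methods

Norms are Euclidean, and $\operatorname{av}_W$ denotes an average over a finite set $W$, with $\operatorname{av}_\emptyset=0$. Positive constants $c,C$ depend only on $\alpha$ and may change between lines.

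### 4.1 Allocation and the stratified reference

The bins $I_b$ and losses $f_i$ are fixed before allocation, and $F=N^{-1}\sum_if_i$. Independently for each bin, draw $R_{\cdot b}\sim\mathrm{Dirichlet}(\alpha\mathbf 1_K)$. Each example in $I_b$ then goes independently to client $k$ with probability $R_{kb}$. This is the rule of ref. [5] before its minimum-size repair. The stratified reference splits each bin uniformly at random, subject to counts $\lfloor\bar m_b\rfloor$ or $\lceil\bar m_b\rceil$.

Client $k$ holds the set $S_k$. For a set $U$ of clients, $S_U$ is the union of their sets and $m_U$ is the collection of their counts. An allocation is *binwise* if different bins are split independently and each split is uniform given its counts.

### 4.2 Protocols and round complexity

We use the intermittent-communication oracle model [22], with access restricted to local examples. In a round, client $k$ adaptively queries pairs $(i,x)$ with $i\in S_k$ and $x\in\mathbb R^d$, and receives $f_i(x)$ and $\nabla f_i(x)$. At the end of the round, all information may be broadcast. The allocation, the problem parameters and all random bits are public. Computation is otherwise unrestricted.

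A protocol is *successful* if, for every admissible dataset, its output satisfies $F(\hat x)-\min F\le\varepsilon$ with probability at least $2/3$ over the allocation and the random bits.

### 4.3 Covering and blocking

Set

$$
J=\lceil\log_2(N+2)\rceil,\qquad n=\lceil6\ell/\log\ell\rceil,\qquad K_0=2nJ,
$$

and call clients $1,\dots,K_0$ the *working clients*. A binwise allocation is *$\nu$-covering* if two conditions hold. First, the working clients together never hold an entire bin. Second, for some $q>0$,

$$
\mathbb P(m_{kb}>0\mid m_U)\ge q,\qquad
\frac{2\pi_b}{q^2}\,\mathbb E\Bigl[\frac1{1+m_{kb}}\Bigm|m_U\Bigr]\le\nu \tag{4}
$$

almost surely, for every bin $b$, every set $U$ of working clients and every working client $k\notin U$. Since $1+m_{kb}\le N_b$, this implies $\nu\ge2/(q^2N)$.

An allocation is *$\sigma$-blocking* if there are fixed disjoint sets $G_1,\dots,G_s$ of a common size $g$, with $g/(Ns)\ge\sigma$, such that with probability at least $3/4$ every $S_k$ is disjoint from at least one of them.

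### 4.4 Cross-fitted bin correction

Rescale so that $L=D=1$, and set $\lambda=512\,\ell n^2\nu$. If $\lambda>1$, use accelerated gradient descent [23], which takes $O(\sqrt\kappa)$ rounds. Otherwise $1/N\le\lambda\le1$, and the following solver approximates

$$
p(z)=\arg\min_x\Bigl\{F(x)+\frac\lambda2\|x-z\|^2\Bigr\}.
$$

Divide the working clients into $2n$ teams of $J$. The solver computes a model $y_A$ for every set $A$ of teams of even size, starting from $y_\emptyset=z$.

For nonempty $A$, call its last team *active*, and let $A'$ consist of its other teams. For $a\in A'$, define the anchor $y^a=y_{A'\setminus\{a\}}$. Partition the examples into sets $V_a$, $a\in A'$, as follows. An example held by team $a\in A'$ belongs to $V_a$, and every other example belongs to $V_{\min A'}$. In one round, the clients compute

$$
\bar g=\frac1N\sum_{a\in A'}\sum_{i\in V_a}\nabla f_i(y^a).
$$

The active clients $k_0,\dots,k_{J-1}$ then act in turn, one per round. Let $U_j$ contain the clients of $A'$ and $k_0,\dots,k_{j-1}$, and put $q_{jb}=\mathbb P(m_{k_jb}>0\mid m_{U_j})$. Client $k_j$ forms

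$$
\Phi_j(x)=\langle\bar g,x\rangle+\sum_{a,b}\frac{|V_a\cap I_b|}{Nq_{jb}}
\operatorname*{av}_{i\in S_{k_j}\cap I_b}\bigl[f_i(x)-\langle\nabla f_i(y^a),x\rangle\bigr]+\frac\lambda2\|x-z\|^2
$$

and, with $x_0=z$, computes

$$
x_{j+1}=\arg\min_x\Bigl\{\Phi_j(x)+\frac{(2^j-1)\lambda}2\|x-x_j\|^2\Bigr\}. \tag{5}
$$

Set $y_A=x_J$. Sets $A$ of equal size are processed in parallel. After $n(J+1)$ rounds, the solver returns the model indexed by all teams. Each client uploads at most $4^n$ vectors per round. Supplementary Note 3 gives the outer iteration.

# Supplementary Information

## Supplementary Note 1. Small counts under Dirichlet allocation

**Supplementary Lemma 1 (Count tails).** *Let $K'\ge C$, $R\sim\mathrm{Beta}(\alpha,(K'-1)\alpha)$ and $m\mid R\sim\mathrm{Binomial}(N',R)$. Suppose $\bar m\ge1$ and $\bar m/2\le N'/K'\le2\bar m$. There are $c_0,c_1\in(0,1]$ and $C_1$, depending only on $\alpha$, such that for $t\ge1$ and positive integers $g\le K't$,*

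$$
\mathbb P(m<t)\le C_1(t/\bar m)^\alpha,\quad
\mathbb P(m>t\bar m)\le Ce^{-ct},\quad
\mathbb P(m>0)\ge c_0,\quad
\mathbb E(1-R)^g\ge c_1t^{-\alpha}.
$$

*Proof.* The density of $X=K'R$ on $(0,K')$ is a constant times $x^{\alpha-1}(1-x/K')^{(K'-1)\alpha-1}$. The constant tends to $\alpha^\alpha/\Gamma(\alpha)$ as $K'\to\infty$. For large $K'$, the density is therefore at most $Cx^{\alpha-1}e^{-\alpha x/2}$ everywhere and at least $cx^{\alpha-1}$ on $(0,1]$. With $u=\min\{1,\alpha/16\}$, the four claims follow in order from

$$
\mathbb P(m<t)\le e\,\mathbb Ee^{-m/t}\le e\,\mathbb Ee^{-\bar mX/(4t)},\qquad
\mathbb Ee^{um/\bar m}\le\mathbb Ee^{4uX}\le C,
$$

$$
\mathbb P(m>0)\ge\mathbb E(1-e^{-X/2}),\qquad
\mathbb E(1-R)^g\ge\tfrac12\mathbb P\bigl(X\le\tfrac1{2t}\bigr).\qquad\square
$$

**Supplementary Lemma 2 (Covering).** *If $K\ge C\ell^3$, there is an event of probability at least $9/10$ conditional on which Dirichlet allocation is $\nu$-covering with $\nu\le C\ell^{1+3/\alpha}\Lambda$. Conditional on its counts, the stratified reference is $(2K/N)$-covering.*

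*Proof.* Set

$$
\gamma_b=\frac{c_0}{20K_0\,b\log(eB)},\qquad \tau_b=\bar m_b(\gamma_b/C_1)^{1/\alpha}.
$$

Call a count in bin $b$ admissible if it is at most $N_b/(2K_0)$ and, when $\tau_b\ge1$, at least $\tau_b$. Let $\mathcal E_b$ be the event that all working counts in bin $b$ are admissible. Conditional on $\mathcal E=\bigcap_b\mathcal E_b$, the allocation is binwise, and the working clients hold at most half of each bin.

Under the original law, condition on admissible counts $m_U$. Every other count in bin $b$ has the distribution in Lemma 1, with $K'=K-|U|\ge K/2$, $N_b/2\le N'\le N_b$ and $\bar m=\bar m_b$. It is inadmissible with probability at most $\gamma_b+Ce^{-cK/K_0}$. This is at most $2\gamma_b$, because $K_0\le C\ell^2$ and $1/\gamma_b\le C\ell^3b$. Hence

$$
\mathbb P(\mathcal E_b^c\mid m_U)\le\frac{c_0}{10\,b\log(eB)}.
$$

Taking $U=\emptyset$ and summing over bins gives $\mathbb P(\mathcal E)\ge9/10$. For general $U$, we obtain $\mathbb P(m_{kb}>0\mid m_U,\mathcal E)\ge c_0/2=:q$.

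For a count $m<\bar m_b$, let $t$ be the least power of two exceeding $m$. Then $1/(1+m)\le2/t$, and so

$$
\mathbb E\Bigl[\frac1{1+m_{kb}}\Bigm|m_U,\mathcal E\Bigr]
\le\frac1{\bar m_b}+\frac C{\bar m_b}\sum_t\Bigl(\frac{\bar m_b}t\Bigr)^{1-\alpha}.
$$

The sum runs over the $O(\ell)$ powers of two with $\max\{1,\tau_b\}\le t<2\bar m_b$. For $\alpha\ge1$, each term is bounded. For $\alpha<1$, use

$$
\bar m_b/t\le\min\{\bar m_b,(C_1/\gamma_b)^{1/\alpha}\}\le C\ell^{3/\alpha}\,\Xi.
$$

Since $\pi_b/\bar m_b=K/N$, equation (4) follows. For the reference, take $q=1$ and use $1+m_{kb}\ge\bar m_b$. $\square$

**Supplementary Lemma 3 (Blocking).** *If $K\ge C$, Dirichlet allocation is $\sigma$-blocking with $\sigma=c\Lambda/(\log K)^{2+1/\alpha}$. The stratified reference is $\sigma$-blocking with $\sigma=cK/(N\log^2K)$.*

*Proof.* First take $s=\lceil\log_2(4K)\rceil$ disjoint subsets of $I_1$, each of size $g=\lfloor K/(2s(1+1/\alpha))\rfloor$. A client meets all of them with probability at most

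$$
g^s\,\mathbb ER_{k1}^s=g^s\prod_{j=0}^{s-1}\frac{\alpha+j}{K\alpha+j}\le2^{-s}.
$$

For the reference, the bound is $(2g/K)^s\le2^{-s}$. A union bound over clients gives $\sigma=cK/(N\log^2K)$ in both cases. This settles the reference and the case $\alpha\ge1$.

For $\alpha<1$, choose $b$ attaining $\Xi$ and put

$$
t=\min\Bigl\{\bar m_b,\Bigl(\frac{c_1b}{2\log(4K)}\Bigr)^{1/\alpha}\Bigr\}\ge\frac{c\,\Xi}{(\log K)^{1/\alpha}}.
$$

If $t<1$, then $\Xi\le C(\log K)^{1/\alpha}$ and the first construction suffices. Otherwise set $g=\lfloor Kt\rfloor\le N_b$ and $s=\lceil t^\alpha\log(4K)/c_1\rceil\le b$. Choose one set of size $g$ in each of the $s$ largest bins. A client misses these sets independently, each with probability at least $c_1t^{-\alpha}$. It therefore meets all of them with probability at most $1/(4K)$. Finally,

$$
\frac g{Ns}\ge\frac{cKt^{1-\alpha}}{N\log K}\ge\frac{c\Lambda}{(\log K)^{1/\alpha}}.\qquad\square
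$$

The agreement between covering and blocking comes from an identity that does not involve the Dirichlet law.

**Supplementary Proposition 1 (Inverse moments force blocking).** *Consider a binwise allocation with equal bins and $K\ge4$, in which all counts have the same distribution as $m$. Put $\vartheta=\mathbb E[1/(1+m)]$ and $\ell_1=4\log(4K)\log(eN)$. If $B\vartheta\ge\ell_1$, the allocation is $\vartheta/(B\ell_1)$-blocking.*

*Proof.* Let $p_g$ be the probability that a client misses the first $g$ examples of a bin. The sum $\sum_{g=1}^{N_1}p_g$ is the expected length of the initial run of missed examples, which equals

$$
\mathbb E\frac{N_1-m}{1+m}=(N_1+1)\vartheta-1.
$$

Jensen's inequality gives $\vartheta\ge K/(K+N_1)\ge2/N_1$, so the sum is at least $N_1\vartheta/2$. Some $g$ thus satisfies $gp_g\ge N_1\vartheta/(2\log(eN))$. Take sets of this size in $s=\lceil\log(4K)/p_g\rceil$ different bins. Then $s\le g\ell_1/(N_1\vartheta)\le B$, and a union bound over clients completes the proof. $\square$

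## Supplementary Note 2. Contraction of the cross-fitted solver

Assume a $\nu$-covering allocation, $L=1$ and $\lambda\le1$.

**Supplementary Lemma 4 (Reweighted bin averages).** *Let $S$ be a random subset of a finite set $W$, uniform given its size $m$, and let $q'=\mathbb P(m>0)>0$. For fixed vectors $v_i$, the estimator $\operatorname{av}_Sv/q'$ has mean $\operatorname{av}_Wv$ and variance at most*

$$
\frac2{q'^2}\,\mathbb E\Bigl[\frac1{1+m}\Bigr]\operatorname{av}_W\|v\|^2 .
$$

*Proof.* Given $m\ge1$, the sample average is unbiased and has variance at most $\operatorname{av}_W\|v\|^2/m$. The total variance is thus at most $\operatorname{av}_W\|v\|^2$ times

$$
\frac{\mathbb P(m=0)}{q'}+\frac1{q'^2}\,\mathbb E\frac{\mathbf 1_{m>0}}m .
$$

Now use $1/m\le2/(1+m)$. $\square$

**Supplementary Proposition 2 (Accurate proximal points).** *Fix $z$ independently of the allocation. With $(Nd\kappa)^{O(1)}$ queries, the solver returns $y$ satisfying*

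$$
\mathbb E\|y-p(z)\|\le3e^{-3\ell}\lambda^{-1/2}\|z-p(z)\|. \tag{S1}
$$

*Proof.* Write $p=p(z)$ and $\varphi_i(x)=f_i(x)-f_i(p)-\langle\nabla f_i(p),x-p\rangle$. These functions are nonnegative, convex and $1$-smooth, so $\|\nabla\varphi_i\|^2\le2\varphi_i$. For a set $U$ of working clients, define the held-out error

$$
H_U(x)=\sum_b\pi_b\operatorname*{av}_{i\in I_b\setminus S_U}\varphi_i(x)+\frac\lambda2\|x-p\|^2 .
$$

Let $\mathcal F_U$ be generated by $(S_k)_{k\in U}$, and identify a set of teams with its clients. By induction on the construction, $y_A$ is $\mathcal F_A$-measurable and $x_j$ is $\mathcal F_{U_j}$-measurable.

Assume for now that equation (5) is solved exactly. We prove that

$$
\mathbb EH_A(y_A)\le E_r:=\ell^{-r}\|z-p\|^2\qquad\text{when }|A|=2r. \tag{S2}
$$

Smoothness gives the case $r=0$. Let $r\ge1$, and assume the claim for $r-1$.

*Anchor noise.* Since $\nabla F(p)+\lambda(p-z)=0$ and $\sum_a|V_a\cap I_b|=N_b$,

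$$
\nabla\Phi_j(x)=\sum_b\frac{\pi_b}{q_{jb}}\operatorname*{av}_{S_{k_j}\cap I_b}\nabla\varphi_i(x)+\lambda(x-p)+\sum_{a\in A'}\zeta_{ja}, \tag{S3}
$$

where

$$
\zeta_{ja}=\sum_b\frac{|V_a\cap I_b|}N\Bigl[\operatorname*{av}_{V_a\cap I_b}\nabla\varphi_i(y^a)-\frac1{q_{jb}}\operatorname*{av}_{S_{k_j}\cap I_b}\nabla\varphi_i(y^a)\Bigr].
$$

Fix $a$, and condition on $\mathcal F_{A'\setminus\{a\}}$ and $m_{U_j}$. This determines $y^a$, $q_{jb}$, $|V_a\cap I_b|$ and $W_b=I_b\setminus S_{A'\setminus\{a\}}$. Different bins remain independent.

The set $V_a\cap I_b$ is a uniform subset of $W_b$ of known size, and it equals $W_b$ when $a=\min A'$. The set $S_{k_j}\cap I_b$ is uniform in $W_b$ given its size. That size has the same law as it has given $m_{U_j}$ alone, because identities are uniform given counts.

Whenever $V_a\cap I_b\ne\emptyset$, both terms in the bracket therefore have conditional mean $\operatorname{av}_{W_b}\nabla\varphi_i(y^a)$. Put

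$$
\Sigma=\sum_b\pi_b\operatorname{av}_{W_b}\|\nabla\varphi_i(y^a)\|^2\le2H_{A'\setminus\{a\}}(y^a).
$$

The weighted sum of the first terms has variance at most $\Sigma/N\le\nu\Sigma$. By Lemma 4 and equation (4), the weighted sum of the second terms has variance at most $\nu\Sigma$. Hence $\mathbb E\|\zeta_{ja}\|^2\le8\nu E_{r-1}$. Since $|A'|\le2n$,

$$
\mathbb E\Bigl\|\sum_a\zeta_{ja}\Bigr\|^2\le Z:=32n^2\nu E_{r-1}. \tag{S4}
$$

*Local stages.* For $0\le j\le J$, let

$$
M_j=\min_x\Bigl\{H_{U_j}(x)+\frac{(2^j-1)\lambda}2\|x-x_j\|^2\Bigr\},
$$

with minimizer $\bar x_j$. Then $M_0=0$, and $\bar x_j$ is $\mathcal F_{U_j}$-measurable. For $j<J$, equation (S3) shows that the objective in equation (5) has gradient $\xi_j+\sum_a\zeta_{ja}$ at $\bar x_j$, where

$$
\xi_j=\sum_b\pi_b\Bigl[\frac1{q_{jb}}\operatorname*{av}_{S_{k_j}\cap I_b}\nabla\varphi_i(\bar x_j)-\operatorname*{av}_{I_b\setminus S_{U_j}}\nabla\varphi_i(\bar x_j)\Bigr].
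$$

Lemma 4, applied conditionally on $\mathcal F_{U_j}$, gives $\mathbb E\|\xi_j\|^2\le2\nu\,\mathbb EM_j$. The objective is $2^j\lambda$-strongly convex, so

$$
\mathbb E\|x_{j+1}-\bar x_j\|^2\le\frac{4\nu\,\mathbb EM_j+2Z}{(2^j\lambda)^2}.
$$

Given $\mathcal F_{U_j}$ and its size, $I_b\setminus S_{U_{j+1}}$ is a uniform nonempty subset of $I_b\setminus S_{U_j}$. Thus $\mathbb EH_{U_{j+1}}(\bar x_j)=\mathbb EH_{U_j}(\bar x_j)\le\mathbb EM_j$. Evaluating the definition of $M_{j+1}$ at $\bar x_j$ gives

$$
\mathbb EM_{j+1}\le\Bigl(1+\frac{4\nu}{2^j\lambda}\Bigr)\mathbb EM_j+\frac{2Z}{2^j\lambda}.
$$

It follows that $\mathbb EM_J\le4e^{8\nu/\lambda}Z/\lambda\le8Z/\lambda$.

The function $H_A=H_{U_J}$ is nonnegative and $(1+\lambda)$-smooth, so

$$
H_A(x)\le2H_A(x')+(1+\lambda)\|x-x'\|^2
$$

for all $x,x'$. Because $(2^J-1)\lambda\ge1+\lambda$, this yields $H_A(x_J)\le2M_J$. Therefore $\mathbb EH_A(y_A)\le16Z/\lambda=E_{r-1}/\ell$, which proves equation (S2).

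At $r=n$, we have $\ell^{-n}\le e^{-6\ell}$. This gives equation (S1) with $\sqrt2$ in place of $3$.

*Finite local computation.* Put $\Theta=1+2/(q\lambda)\le N^{O(1)}$. Each problem (5) has condition number at most $\Theta$. Its minimizer is a $\Theta$-Lipschitz function of the anchors and $x_j$, measured by their largest displacement. It equals $p$ when all these inputs equal $p$.

Replace each minimization by gradient descent from $x_j$, run until the distance to the minimizer has shrunk by a factor $\epsilon_1\le1$. The computation has depth $nJ$. By induction on depth, the output changes by at most $\epsilon_1nJ(3\Theta)^{nJ}\|z-p\|$. With $O(\Theta\ell^3)$ steps per problem, this is at most $e^{-3\ell}\|z-p\|$. There are at most $4^nJ$ problems, so the query count is polynomial. $\square$

## Supplementary Note 3. Acceleration with a single allocation

Proposition 2 requires a centre that is independent of the allocation. Rounding preserves this property across outer steps.

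**Supplementary Theorem 1 (Upper bound from covering).** *Suppose $\ell\ge6$. Under a $\nu$-covering allocation, a protocol reaches excess loss $\varepsilon$ with probability at least $9/10$, using $O(\ell^{7/2}(1+\sqrt{\nu\kappa}))$ rounds and $(Nd\kappa)^{O(1)}$ queries.*

*Proof.* As in Methods, we may assume $L=D=1$ and $\lambda\le1$. Put

$$
t_*=\lceil2\sqrt{\lambda\kappa}\rceil,\qquad \delta=\sqrt{\lambda/2}\,/\,t_*^2,\qquad \omega_t=t(t+1)/2.
$$

Let $\operatorname{rd}_t$ round to the nearest point of a cubic grid of mesh $\delta/\sqrt d$, with an independent uniform shift for each $t$. Starting from $\theta_0=v_0=0$, consider the ideal iteration

$$
z_t=\frac{\omega_{t-1}\theta_{t-1}+tv_{t-1}}{\omega_t},\qquad
\theta_t=\operatorname{rd}_t(p(z_t)),\qquad
v_t=v_{t-1}+t(\theta_t-z_t).
$$

It does not depend on the allocation. Let $x_*$ be a minimizer of $F$ with $\|x_*\|\le1$, and set

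$$
\Psi_t=\omega_t\bigl(F(\theta_t)-F(x_*)\bigr)+\frac\lambda2\|v_t-x_*\|^2 .
$$

First consider step $t$ without rounding, and write $G=\nabla F(p(z_t))=\lambda(z_t-p(z_t))$. By convexity, the first term of $\Psi$ increases by at most

$$
-\omega_t\|G\|^2/\lambda+t\langle G,v_{t-1}-x_*\rangle.
$$

The second increases by $t^2\|G\|^2/(2\lambda)-t\langle G,v_{t-1}-x_*\rangle$. The sum of these increases is nonpositive.

Rounding moves $\theta_t$ by at most $\delta$ and $v_t$ by at most $t\delta$. Since $\sqrt{F-F(x_*)}$ is $2^{-1/2}$-Lipschitz, we obtain $\sqrt{\Psi_t}\le\sqrt{\Psi_{t-1}}+t\delta$. Hence $\Psi_t\le2\lambda$ for $t\le t_*$, and

$$
F(\theta_{t_*})-F(x_*)\le4\lambda/t_*^2\le1/\kappa .
$$

The potential bound also gives $\|v_t-x_*\|\le2$. Firm nonexpansiveness of $p$ then gives $\|\theta_t-x_*\|\le2+t\delta\le3$ and $\|z_t-p(z_t)\|\le\|z_t-x_*\|\le3$.

The protocol runs the same iteration with the solver in place of $p$. A shifted grid separates two given points $y,p$ with probability at most $d\|y-p\|/\delta$. Each ideal centre $z_t$ is independent of the allocation and of the $t$-th shift. By Proposition 2, the probability that the protocol ever leaves the ideal trajectory is at most

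$$
t_*\,\frac d\delta\,\frac{9e^{-3\ell}}{\sqrt\lambda}\le351\,\kappa^{3/2}Nd\,e^{-3\ell}\le351\,e^{-3\ell/2}<\frac1{10}.
$$

The number of rounds is $t_*n(J+1)$, which has the stated order. $\square$

## Supplementary Note 4. A lower bound for all randomized protocols

We use one concentration fact. Suppose each $\omega_j$ is uniform on the unit sphere of a subspace of dimension at least $d'$, with arbitrary dependence between the $\omega_j$. For fixed unit vectors $v_j$ and convex weights $p_j$,

$$
\mathbb P\Bigl(\sum_jp_j\langle v_j,\omega_j\rangle^2>t\Bigr)\le2e^{-d't/4}. \tag{S5}
$$

Indeed, the even moments of $\sqrt{d'}\langle v_j,\omega_j\rangle$ are at most those of a standard Gaussian. Hence $\mathbb E\exp(d'\langle v_j,\omega_j\rangle^2/4)\le\sqrt2$, and the inequalities of Jensen and Markov give the claim.

**Supplementary Theorem 2 (Lower bound from blocking).** *Let the allocation be $\sigma$-blocking, let $h\ge2$ be an integer and let $Q\ge\max\{K,3\}$. There is an absolute constant $C$ such that, if $d\ge(\kappa\log Q)^{Ch}$, every successful protocol with $T$ rounds and at most $Q$ queries satisfies*

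$$
T+1\ge\frac{\sqrt{\sigma\kappa}}{12(h+1)\,\kappa^{1/(h-1)}} .
$$

*Proof.* We may take $\sigma=g/(Ns)$. Define

$$
\rho^2=(T+1)(h+1),\qquad \beta=\tfrac12\kappa^{-1/(h-1)},\qquad \eta=\frac\beta s,\qquad \delta=\frac\eta{4\rho^2}.
$$

Suppose that the claimed bound fails. Then $\rho^4<\beta^2\sigma\kappa/32$. Since $gs\le N$, it follows that $s^2\rho^4\le\kappa/32$. Together with $\beta\ge1/(2\kappa)$, this gives

$$
(2\beta)^h\rho\le\delta/2,\qquad \kappa^{-2}\rho\le\delta/2 . \tag{S6}
$$

Rescale so that $L=1$, $D=\rho$ and $\varepsilon=\rho^2/\kappa$.

*A direction that requires all sets.* In $\mathbb R^s$, put $u=\mathbf 1/\sqrt s$ and $w_a=e_a-\mathbf 1/s+\eta u$ for $a=1,\dots,s$. Then

$$
\|w_a\|\le1,\qquad\langle w_a,u\rangle=\eta,\qquad\operatorname{av}_aw_a=\eta u .
$$

Let $E_k$ be the span of those $w_a$ for which $S_k$ meets $G_a$. If client $k$ misses $G_a$, then $u+\beta(e_a-\mathbf 1/s)$ is orthogonal to $E_k$. The projection of $u$ onto $E_k$ then has norm at most $\beta$.

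*The losses.* Put $\gamma=\log(20\kappa^2Q^2)$. Embed $\mathbb R^s$ in a Euclidean space $\mathbb V$ of dimension $s+\lceil16\kappa^2\gamma\rceil$, and let $\mathbb T=\bigoplus_{j=0}^h\mathbb V^{\otimes j}$. Choose $T+1$ orthogonal blocks of $\mathbb R^d$, each of dimension $\lceil4\kappa^4\gamma\dim\mathbb T\rceil$. They fit because $s$ and $T+1$ are at most $\kappa$.

For $1\le r\le T+1$, draw a uniform isometry $\mathbf U_r$ from $\mathbb T$ into block $r$, and uniform orthogonal maps $\mathbf O_{r,1},\dots,\mathbf O_{r,h}$ of $\mathbb V$. All these draws are independent of each other and of the allocation. For $x\in\mathbb R^d$, write $\mathbf U_r^\top x=(x_{r,0},\dots,x_{r,h})$ and set

$$
\psi_{r,j}=\mathbf O_{r,1}u\otimes\dots\otimes\mathbf O_{r,j}u,\qquad
\chi_{r,j}(x)=\langle x_{r,j},\psi_{r,j}\rangle,
$$

with $\psi_{r,0}=1$ and $\chi_{0,h}\equiv1$. Let $Y[v]$ denote contraction of the last factor of a tensor $Y$ with $v$.

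Let $\mathcal C_i$ be the set of points in the ball $\|x\|\le\rho$ that satisfy, for all $r$,

$$
|\chi_{r,0}(x)-\chi_{r-1,h}(x)|\le\delta \tag{S7}
$$

and, if $i\in G_a$, also

$$
\bigl\|x_{r,j}[\mathbf O_{r,j}w_a]-\eta\,x_{r,j-1}\bigr\|\le\delta\qquad(1\le j\le h). \tag{S8}
$$

This set is closed and convex, so $f_i=\frac12\operatorname{dist}(\cdot,\mathcal C_i)^2$ is convex and $1$-smooth. Its value and gradient at a point are determined by the projection of that point onto $\mathcal C_i$. The point $\sum_r\mathbf U_r(\psi_{r,0},\dots,\psi_{r,h})$ has norm $\rho$ and lies in every $\mathcal C_i$. Hence $\min F=0$, and the dataset is admissible.

*One block per round.* Fix the protocol's random bits and an allocation in which every client misses some $G_a$. Let $\mathcal C_i^r\supseteq\mathcal C_i$ retain the ball and the constraints (S7) and (S8) with index at most $r$. Simulate the protocol, answering the queries of round $r$ by projecting onto $\mathcal C_i^r$. Stop any client that exceeds $Q$ queries.

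Consider a projection $y$ returned to client $k$ in round $r$ of the simulation. It is determined by

- the isometries $\mathbf U_1,\dots,\mathbf U_r$,
- the maps $\mathbf O_{r',j}$ with $r'<r$, and
- the restrictions of $\mathbf O_{r,1},\dots,\mathbf O_{r,h}$ to $E_k$.

Condition on these objects. For each $r'>r$, the isometry $\mathbf U_{r'}$ is still uniform. Equation (S5), applied to its columns, gives $\|\mathbf U_{r'}^\top y\|\le\kappa^{-2}\rho$ except with probability $2e^{-\gamma}$.

Next, $\mathbf O_{r,j}u$ is the sum of a known vector of norm at most $\beta$ and a multiple, at most one, of a random unit vector $\omega_j$. The $\omega_j$ are independent and uniform in subspaces of dimension at least $16\kappa^2\gamma$. Contract $y_{r,h}$ successively with $\mathbf O_{r,h}u,\dots,\mathbf O_{r,1}u$. Before the contraction with index $j$, the current tensor $Y$ is independent of $\omega_j$. A singular value decomposition and equation (S5) give $\|Y[\omega_j]\|\le\beta\|Y\|$ except with probability $2e^{-\gamma}$. Outside these events, each contraction multiplies the norm by at most $2\beta$, so $|\chi_{r,h}(y)|\le(2\beta)^h\rho$.

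By equation (S6), we now have $|\chi_{r,h}(y)|\le\delta/2$ and $\|\mathbf U_{r'}^\top y\|\le\delta/2$ for all $r'>r$. These bounds imply every omitted constraint. Thus $y\in\mathcal C_i$, and $y$ is also the projection onto $\mathcal C_i$.

Let $x$ be the simulated output projected onto the ball, an operation that increases no $f_i$. It is independent of $\mathbf U_{T+1}$, so $|\chi_{T+1,0}(x)|\le1/4$ except with probability $2e^{-\gamma}$.

There are at most $(TKQ+1)(T+h)\le\kappa^2Q^2$ exceptional events. With probability at least $9/10$, the true run therefore equals the simulation and $|\chi_{T+1,0}(x)|\le1/4$.

*The remaining error.* Let $\Delta^a$ be $x$ minus its projection onto $\mathcal C_i$, for $i\in G_a$. Average the vectors in equation (S8) over $a$, evaluated at $x$, and take the inner product with $\psi_{r,j-1}$. Since $\operatorname{av}_aw_a=\eta u$,

$$
\eta\,|\chi_{r,j}(x)-\chi_{r,j-1}(x)|\le\delta+\operatorname{av}_a\bigl(\|\Delta^a_{r,j}\|+\|\Delta^a_{r,j-1}\|\bigr).
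$$

Equation (S7) gives the analogous inequality between $\chi_{r-1,h}$ and $\chi_{r,0}$. Sum these inequalities along the chain from $\chi_{0,h}=1$ to $\chi_{T+1,0}$. There are at most $\rho^2$ of them, and each component of $\Delta^a$ occurs at most twice. By Cauchy–Schwarz,

$$
\tfrac34\eta\le\rho^2\delta+2\rho\operatorname{av}_a\|\Delta^a\|.
$$

Hence $\operatorname{av}_a\|\Delta^a\|\ge\eta/(4\rho)$, and

$$
F(x)\ge\frac{gs}{2N}\Bigl(\frac\eta{4\rho}\Bigr)^2=\frac{\sigma\beta^2}{32\rho^2}>\frac{\rho^2}\kappa=\varepsilon .
$$

The protocol thus fails with probability at least $\frac34\cdot\frac9{10}>\frac13$ on the random dataset. That dataset is independent of the allocation and the random bits, so the same failure probability is reached on some fixed dataset. This contradicts success. $\square$

## Supplementary Note 5. The transition at unit concentration

**Supplementary Theorem 3 (Minimax rounds under Dirichlet allocation).** *Fix $\alpha>0$. There are $c,C>0$ such that the following hold for all $N_1\ge\dots\ge N_B\ge K$ and $\kappa\ge3$, with $\Lambda$ as in equation (1).*

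*(i) If $K\ge C\ell^3$, there is a successful protocol with at most $(Nd\kappa)^C$ queries whose number of rounds satisfies*

$$
T\le C\ell^{4+3/(2\alpha)}\bigl(1+\sqrt{\Lambda\kappa}\bigr).
$$

*(ii) If $Q\ge K\ge C$, $h\ge2$ is an integer and $d\ge(\kappa\log Q)^{Ch}$, every successful protocol with at most $Q$ queries satisfies*

$$
T+1\ge\frac{c\sqrt{\Lambda\kappa}}{h\,\kappa^{1/(h-1)}(\log K)^{1+1/(2\alpha)}} .
$$

*Both statements hold for the stratified reference with $\Lambda=K/N$ and $\alpha$ replaced by $1$.*

*Proof.* For (i), apply Theorem 1 to the conditional allocation law in Lemma 2. The protocol succeeds with probability at least $(9/10)^2>2/3$. For (ii), combine Lemma 3 with Theorem 2. $\square$

Taking $h=\lceil\log\kappa\rceil+1$ and $Q=(Nd\kappa)^C$ gives equation (2). Taking $h$ to be a large constant gives the lower bound in polynomial dimension.
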